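# Instrumental Sets Are Complete for Equation-Wise Estimation in Latent Variable Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-implied instrumental variable (MIIV) approach estimates a structural equation model (SEM) with latent variables one equation at a time, without distributional assumptions. Ankan et al. (2023) proved that it is equivalent to a latent-to-observed (L2O) transformation followed by the graphical instrumental set criterion. Their theorem concerns one given equation and one given set of instruments. Here, we replace its algebraic side by the class of *all* distribution-free estimating functions for the coefficients of an equation. For recursive models in which only the scaling indicators are fixed, we prove a necessary and sufficient graphical criterion for such functions to identify a coefficient. It identifies strictly more than L2O transformations with instrumental sets do when the scaling indicators are pure. For estimating functions that are affine in the coefficients, the equivalence extends to models with arbitrary fixed coefficients, with feedback, and without scaling indicators. The criterion can be evaluated in deterministic polynomial time, although deciding whether a single L2O transformation suffices is NP-hard.

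## 1 INTRODUCTION

Many quantities in the social and health sciences are observed only through noisy indicators. SEMs represent them as latent variables, and the coefficients of main interest often belong to arrows that begin or end in one. These coefficients need not be estimated by fitting the whole model. The MIIV approach of Bollen (1996) takes a single equation, substitutes an indicator for each latent variable, and solves the result with instrumental variables. It requires neither normality nor the identifiability of the rest of the model.

Ankan et al. (2023) gave this approach a graphical form. Their main theorem says that the algebraic conditions on a set of instruments hold exactly when the instrumental set criterion of Brito and Pearl (2002) does. This settles whether a particular estimator works. When it fails, we do not learn whether another transformation, several transformations together, or a quite different moment condition would succeed. The theorem also relies on generic coefficients, so it does not cover growth curve models and other models with many fixed loadings.

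Stronger sufficient criteria are known for effects between observed variables. They include the half-trek criterion (Foygel et al., 2012), auxiliary variables (Chen et al., 2017), instrumental cutsets (Kumor et al., 2019), and criteria that use explicit latent structure (Barber et al., 2022; Sturma and Drton, 2025; Hochsprung et al., 2026). Dong et al. (2024) identify effects of latent variables that have enough pure children. Exact results exist for some classes of estimators in mixed graphs: Henckel et al. (2024) characterize valid conditional instrumental sets, and Hollering et al. (2026) find identification formulas up to a given degree in quasi-polynomial time. Parameter restrictions have been exploited for pairs of equal coefficients (Zhang et al., 2021), growth models (Nestler, 2015) and dynamic panels (Ahn and Schmidt, 1995). To our knowledge, no earlier result determines what equation-wise estimation can identify in a general latent variable SEM.

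This paper answers that question as follows.

- We define equation-wise estimation without reference to instruments or transformations (Section 3), and develop graphical tools that allow for fixed coefficients (Section 4).
- We prove that every estimating function has the same mean as an instrumental variable moment. This yields our main result, a necessary and sufficient instrumental set criterion with a polynomial-time algorithm (Theorem 4, Section 5).
- We exhibit coefficients that the criterion identifies although no single L2O transformation does. One of them is beyond every criterion that uses only the path diagram and its scaling indicators (Section 6).

All proofs are in the Appendix.

## 2 BACKGROUND

### 2.1 Basic Terminology

We write $\mathbf\Sigma[Y,Z]$ for the covariance matrix between two lists of random variables. In a mixed graph, nodes joined by $\leftrightarrow$ are *spouses*. The set $\mathrm{De}(p)$ contains $p$ and all nodes reachable from $p$ along directed arrows.

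**Treks:** A *trek* between $p$ and $p'$ is a pair of directed paths, a left side ending in $p$ and a right side ending in $p'$, whose first nodes are equal or are spouses. If there is one, we call $p$ and $p'$ *connected*.

**t-separation:** A pair $(L,R)$ of node sets *t-separates* $Y$ and $Z$ if each trek between them meets $L$ on its left side or $R$ on its right side. Its *size* is $|L|+|R|$.

**Genericity:** A statement holds *generically* if it holds outside the zero set of a nonzero polynomial. We write $f\equiv f'$ if two functions agree at all parameter values.

### 2.2 Structural Equation Models

We consider models of the form
$$X=\mathbf BX+E,\qquad \mathbf B=\mathbf B_0+\sum_{e}\theta_e\,v_eu_e^{\top}. \tag{1}$$
The matrix $\mathbf B_0$ holds the *fixed coefficients*, and $\mathbf I-\mathbf B_0$ is invertible. The vectors $u_e,v_e$ are constant, and the $\theta_e$ are the *free coefficients*. We call $t_e=u_e^\top X$ the *tail* of $\theta_e$. Unit vectors $u_e,v_e$ give an ordinary arrow. Other choices express, for instance, linear restrictions within an equation. Cycles are allowed.

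The errors have mean zero. Each is either identically zero or has a free variance, and the covariance of two nonzero errors is either free or zero. Let $\mathbf\Phi$ be the covariance matrix of the nonzero errors. The parameters $(\theta,\mathbf\Phi)$ range over all values with $\mathbf I-\mathbf B$ invertible and $\mathbf\Phi$ positive definite. A subvector $O$ of $X$ is observed, and we assume that $\mathbf\Sigma[O,O]$ is generically nonsingular. In algorithmic statements, all constants are rational.

We call a model *standard* if:

1. it is recursive and no error is zero;
2. every latent variable $l$ has its own observed *scaling indicator* $l^s$, with the coefficient of $l\to l^s$ fixed to 1;
3. every other arrow between variables has a free coefficient of its own.

This is the setting of Ankan et al. (2023). As there, the path diagram includes the errors as nodes. A scaling indicator is *pure* if its only parents are $l$ and its error.

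**Theorem 1** (Trek separation; Sullivant et al., 2010). *In a recursive model with no zero errors and a separate free coefficient on every arrow, the generic rank of $\mathbf\Sigma[Y,Z]$ is the least size of a t-separator of the sets of variables $Y$ and $Z$.*

Rescaling latent variables does not change ranks, so Theorem 1 also holds in standard models.

## 3 L2O TRANSFORMATIONS AND ESTIMATING FUNCTIONS

Fix a variable $x_i$ whose error $\epsilon$ is not zero. Let $\beta=(\theta_1,\dots,\theta_k)$ be free coefficients that occur only in its equation, in the sense that $v_1=\dots=v_k$ is the $i$-th unit vector. In a standard model, we always take all free coefficients of the equation. Moving every other term to the left gives
$$t_0=\beta_1t_1+\dots+\beta_kt_k+\epsilon .$$
We write $T=(t_1,\dots,t_k)$, and $r(b)=t_0-\sum_{e=1}^k b_et_e$ for the residual at a candidate value $b\in\mathbb R^k$. None of $t_0,\dots,t_k$ needs to be observed.

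### 3.1 L2O Transformations

An L2O transformation substitutes linear combinations $\tilde t_0,\dots,\tilde t_k$ of observed variables for $t_0,\dots,t_k$. Bollen (1996) substitutes pure scaling indicators. The partial transformation of Ankan et al. (2023) sets some $\tilde t_e$ to zero, which leaves those terms in the error. A linear combination $z$ of observed variables is an *instrument* for the transformation if
$$\operatorname{Cov}\Big(z,\ \tilde t_0-\sum_{e=1}^k\beta_e\tilde t_e\Big)\equiv0. \tag{2}$$
A set $Z$ of instruments *identifies the equation* if $\mathbf\Sigma[Z,(\tilde t_1,\dots,\tilde t_k)]$ has generic rank $k$. Theorem 3 of Ankan et al. (2023) translates these two conditions into the absence of certain treks and a lower bound on the size of t-separators.

### 3.2 Estimating Functions

Condition (2) is useful because it involves no unknown other than $\beta$ and holds for every error distribution. We take these two properties as a definition.

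**Definition 1** (Estimating Functions). An *estimating function* is a real function $g(O;b)$ of one observation and of $b\in\mathbb R^k$ such that
$$\mathbb E\,g(O;\beta)=0$$
for all parameter values and all finitely supported error distributions with mean zero and covariance $\mathbf\Phi$. It is *affine* if it is affine in $b$. A family of estimating functions *identifies* $\beta_e$ if, for generic parameter values, every $b$ that solves $\mathbb E\,g(O;b)=0$ for all $g$ in the family has $b_e=\beta_e$.

No regularity of $g$ is assumed. Asking for mean zero only under finitely supported distributions avoids integrability conditions and can only enlarge the class. Every instrument for every L2O transformation gives an affine estimating function, namely $z(\tilde t_0-\sum_eb_e\tilde t_e)$.

## 4 GRAPHICAL TREATMENT OF FIXED COEFFICIENTS

Paths with fixed coefficients can cancel, so the path diagram alone does not show which covariances vanish. We therefore carry out all fixed substitutions before drawing a graph.

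### 4.1 The Reduced Diagram

Call $w_e=\theta_et_e$ the *signal* of $\theta_e$. The nonzero errors and the signals are the *atoms*. A *composite* is a formal linear combination of atoms with constant weights, and its *support* is the set of atoms with nonzero weight. By (1),
$$X=(\mathbf I-\mathbf B_0)^{-1}\Big(E+\sum_ev_ew_e\Big). \tag{3}$$
This expresses every variable, and hence every tail, as a composite. So is $t_0=\epsilon+w_1+\dots+w_k$. A composite is *observed* if it is a linear combination of observed variables.

The *reduced diagram* has the atoms as nodes. It has an arrow $p\to w_e$ when $p$ is in the support of $t_e$, and an arrow $\leftrightarrow$ for each free error covariance. Signals that descend from no error vanish identically, and we delete them. Two composites are *connected* if some atom in the support of one is connected to some atom in the support of the other.

For quadratic forms $q,q'$ in the atoms, write $q\approx q'$ if they have the same coefficient on $pp'$ for every connected pair of atoms, including $p=p'$.

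**Lemma 1** (Linear relations among covariances).

1. *A quadratic form $q$ in the atoms satisfies $\mathbb E\,q\equiv0$ if and only if $q\approx0$.*
2. *For composites $c,c'$, we have $cc'\approx0$ if and only if $c$ and $c'$ are not connected.*

Thus the covariances of connected pairs of atoms are linearly independent functions of the parameters, whatever the fixed coefficients are.

### 4.2 t-Separation by Composites

For a set $S$ of atoms, let $t(S)$ be the set of tails of the signals in $S$.

**Definition 2** (Composite t-separation). A pair $(L,R)$ of finite sets of composites *t-separates* two lists $Y,Z$ of composites if there are sets $S,S'$ of atoms such that:

1. $Y\cup t(S)\subseteq\operatorname{span}(L\cup S)$ and $Z\cup t(S')\subseteq\operatorname{span}(R\cup S')$;
2. no error in $S$ is equal to, or a spouse of, an error in $S'$.

We write $\tau(Y,Z)$ for the least value of $|L|+|R|$.

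Here $S$ collects the atoms met when $Y$ is traced backwards and the tracing stops at $L$. The next result is a tool that we derive from matroid intersection and the theory of mixed matrices.

**Theorem 2.** *The generic rank of $\mathbf\Sigma[Y,Z]$ equals $\tau(Y,Z)$, which can be computed in deterministic polynomial time.*

By Theorem 1, $\tau$ is the ordinary least separator size for variables of a standard model. The error of a regression of $x_i$ on some of its parents is a composite. Lemma 1 and Theorem 2 therefore already extend the equivalence of Ankan et al. (2023) to all models (1). We now turn to arbitrary estimating functions.

## 5 ESTIMATING FUNCTIONS ARE EQUIVALENT TO INSTRUMENTAL SETS

An L2O transformation looks for an observed substitute for each latent *variable*. All that estimation needs is an observed substitute for each of its *covariances* with an instrument. Call a function of the parameters *linearly estimable* if it is identically equal to a linear combination, with constant weights, of the entries of $\mathbf\Sigma[O,O]$.

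**Definition 3** (Instrument Space). The *instrument space* $\mathcal Z$ of the equation consists of the observed composites $z$ such that:

1. $z$ is not connected to $\epsilon$;
2. $\operatorname{Cov}(z,t_e)$ is linearly estimable for $e=0,\dots,k$.

This is a vector space. Inside $\tau$ and $\mathbf\Sigma$, the symbol $\mathcal Z$ stands for any basis of it. In a standard model, a basis can be read from the path diagram.

**Lemma 2** (Instruments in standard models). *In a standard model, $\mathcal Z$ is spanned by the set $Z^*$ of observed variables $o$ such that:*

1. *there is no trek between $o$ and $\epsilon$;*
2. *for every latent variable $l$ among $x_i$ and its parents, either there is no trek between $o$ and $l$, or there is none between $o$ and any parent of $l^s$ other than $l$.*

*Moreover, let $b$ have no zero entry. If an observed composite $z$ is not connected to $\epsilon$ and $\operatorname{Cov}(z,r(b))$ is linearly estimable, then $z\in\mathcal Z$.*

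We can now describe all estimating functions.

**Theorem 3.** *There is a nonzero polynomial $\pi(b)$, depending only on the model and the equation, such that the following hold for every estimating function $g$.*

1. *If $\pi(b)\ne0$, there is an observed composite $z$, not connected to $\epsilon$, with*
$$\mathbb E\,g(O;b)\equiv\operatorname{Cov}(z,r(b)). \tag{4}$$
2. *If the model is standard, this $z$ lies in $\mathcal Z$.*
3. *If $g$ is affine, then (4) holds for all $b$ with a single $z\in\mathcal Z$.*

*Conversely, for every $z\in\mathcal Z$ there is an affine estimating function, quadratic in $O$, that satisfies (4) for all $b$.*

This leads to our main result. Let $T_{-e}$ be the list $T$ without its $e$-th entry.

**Theorem 4.** *Let $1\le e\le k$.*

1. *In a standard model, some family of estimating functions identifies $\beta_e$ if and only if the least size of a t-separator of $Z^*$ and $T$ exceeds that of $Z^*$ and $T_{-e}$.*
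2. *In any model (1), some family of affine estimating functions identifies $\beta_e$ if and only if*
$$\tau(\mathcal Z,T)>\tau(\mathcal Z,T_{-e}).$$
3. *These conditions can be decided in deterministic polynomial time. In the same time, one can construct at most $|O|$ affine estimating functions that identify every coefficient satisfying them.*

In particular, all of $\beta$ is identified exactly when every t-separator of the instruments and $T$ has size at least $k$. This is the separator condition of Ankan et al. (2023), now applied to the untransformed equation. Its failure rules out a whole class of estimators: in a standard model, neither higher moments nor nonlinear dependence on $b$ can help. The idea of solving for single coefficients in an underdetermined instrumental system is familiar from Kumor et al. (2019).

Theorem 4 covers all L2O transformations at once. Searching through them is hard.

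**Proposition 1.** *Suppose that $t_0=\tilde t_0=x_i$ is observed, and let the other substitutes and the instruments range over linear combinations of the remaining observed variables. For models (1), it is NP-hard to decide whether some L2O transformation has instruments that identify the equation.*

## 6 EXAMPLES

### 6.1 Combining Several Transformations

Consider the standard model with uncorrelated exogenous latent variables $l_1,l_2,l_3$ and
$$y=\sum_{j=1}^3\beta_jl_j+\epsilon,\qquad l_j^s=l_j+\delta_j,\qquad z_j=\sum_{h\ne j}\lambda_{jh}l_h+\eta_j .$$
The only error covariances are $\eta_j\leftrightarrow\delta_j$ for $j=1,2,3$.

Substituting scaling indicators for the $l_h$ with $h\in J$ produces the error
$$\epsilon-\sum_{h\in J}\beta_h\delta_h+\sum_{h\notin J}\beta_hl_h.$$
This error is correlated with every scaling indicator. It is uncorrelated with $z_j$ only when $J=\{1,2,3\}\setminus\{j\}$. In that case there is one instrument, and it is correlated with both regressors. So no full or partial transformation of this kind has an instrumental set for any coefficient.

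By Lemma 2, however, $Z^*=\{z_1,z_2,z_3\}$. The resulting equations are
$$\operatorname{Cov}(z_j,y)=\sum_{h\ne j}b_h\operatorname{Cov}(z_j,l_h^s),\qquad j=1,2,3.$$
Their determinant is $(\lambda_{12}\lambda_{23}\lambda_{31}+\lambda_{13}\lambda_{21}\lambda_{32})\prod_h\operatorname{Var}(l_h)$, so all three coefficients are identified.

### 6.2 Identifying Coefficients from Fixed Loadings

Take a linear growth model with four waves and an outcome:
$$o_j=l_1+j\,l_2+\delta_j\quad(j=0,\dots,3),\qquad y=\beta_1l_1+\beta_2l_2+\epsilon .$$
The latent variables are correlated, as are the errors of adjacent waves. By the proof of Proposition 1, a single transformation would need two disjoint pairs of waves with no error covariance between the pairs. There are no such pairs.

Write $\sigma_{jh}=\operatorname{Cov}(o_j,o_h)$ and $\phi_{jh}=\operatorname{Cov}(l_j,l_h)$. Then
$$\sigma_{02}=\phi_{11}+2\phi_{12},\qquad\sigma_{03}=\phi_{11}+3\phi_{12},\qquad\sigma_{13}=\phi_{11}+4\phi_{12}+3\phi_{22}.$$
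Hence all $\phi_{jh}$, and with them all $\operatorname{Cov}(o_j,l_h)$, are linearly estimable. All four waves lie in $\mathcal Z$, and both coefficients are identified.

The fixed values are essential. Suppose that only $l_1\to o_0$ and $l_2\to o_1$ were fixed. Replacing $l_2$ by $l_2+cl_1$ would then preserve the diagram and the observed distribution, while changing $\beta_1$ to $\beta_1-c\beta_2$. No sound criterion that uses only the diagram and its scaling indicators can identify $\beta_1$.

### 6.3 Reusing Identified Coefficients

Let $u,z,x,y$ be observed, with
$$u=\epsilon_u,\qquad z=\gamma u+\epsilon_z,\qquad x=\lambda z+\epsilon_x,\qquad y=\beta x+\epsilon,$$
and let $\epsilon$ be a spouse of $\epsilon_u$ and of $\epsilon_x$. Every variable has a trek to $\epsilon$. By Theorem 4, no estimating functions for $\beta$ alone identify it.

The coefficient $\gamma$ is identified with the instrument $u$. Once $\gamma$ is fixed at its value, we again have a model (1). In that model $z-\gamma u$ lies in $\mathcal Z$ and identifies $\beta$.

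Theorem 4 can always be iterated in this way. The iteration contains the half-trek criterion, whose instruments are observed variables or residuals of solved equations, uncorrelated with $\epsilon$ (Foygel et al., 2012; Mareis et al., 2026). Once the solved coefficients are fixed, these instruments lie in $\mathcal Z$, because in that setting $t_0,\dots,t_k$ are observed.

## 7 DISCUSSION

We have turned the equivalence between the MIIV approach and instrumental sets into a completeness theorem. In a standard model, one comparison of separator sizes decides whether any distribution-free estimating functions for an equation identify a given coefficient. With arbitrary fixed coefficients and feedback, the same holds for affine estimating functions. The resulting estimators only require solving linear equations.

The theorem does not characterize identifiability in general, as Section 6.3 shows. Methods that estimate further unknowns together with $\beta$ fall outside Definition 1. These include conditional instruments, the latent-factor and latent-subgraph criteria, and L2O equations that acquire extra coefficients from impure scaling indicators. Methods that use independence of non-Gaussian errors also fall outside it.

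Two extensions remain open. For non-affine estimating functions in nonstandard models, Theorem 3 gives their form, but we have no identification criterion. Our models also exclude variances fixed at nonzero values and general equality constraints across equations.

## References

Ahn, S. C. and Schmidt, P. (1995). Efficient estimation of models for dynamic panel data. *Journal of Econometrics*, 68.

Ankan, A., Wortel, I., Bollen, K. A., and Textor, J. (2023). Combining graphical and algebraic approaches for parameter identification in latent variable structural equation models. *AISTATS*. arXiv:2302.13220.

Barber, R. F., Drton, M., Sturma, N., and Weihs, L. (2022). Half-trek criterion for identifiability of latent variable models. *Annals of Statistics*, 50.

Bollen, K. A. (1996). An alternative two stage least squares (2SLS) estimator for latent variable equations. *Psychometrika*, 61.

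Brito, C. and Pearl, J. (2002). Generalized instrumental variables. *UAI*.

Chen, B., Kumor, D., and Bareinboim, E. (2017). Identification and model testing in linear structural equation models using auxiliary variables. *ICML*.

Dong, X., et al. (2024). On the parameter identifiability of partially observed linear causal models. *NeurIPS*.

Foygel, R., Draisma, J., and Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Henckel, L., Buttenschön, M., and Maathuis, M. H. (2024). Graphical tools for selecting conditional instrumental sets. *Biometrika*, 111.

Hochsprung, T., Sturma, N., Runge, J., Drton, M., and Gerhardus, A. (2026). Identifying direct causal effects in latent factor models by accounting for unidentified parents. arXiv:2605.28105.

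Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Annals of Statistics*, 5.

Hollering, B., Misra, P., and Sturma, N. (2026). Efficient symbolic computations for identifying causal effects. arXiv:2604.20516.

Kumor, D., Chen, B., and Bareinboim, E. (2019). Efficient identification in linear structural causal models with instrumental cutsets. *NeurIPS*.

Mareis, L., Sturma, N., and Drton, M. (2026). Semiparametric inference for half-trek estimators in linear structural equation models. arXiv:2606.26931.

Murota, K. (2000). *Matrices and Matroids for Systems Analysis*. Springer.

Nestler, S. (2015). Using instrumental variables to estimate the parameters in unconditional and conditional second-order latent growth models. *Structural Equation Modeling*, 22.

Schrijver, A. (2003). *Combinatorial Optimization*. Springer.

Sturma, N. and Drton, M. (2025). Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. arXiv:2507.18170.

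Sullivant, S., Talaska, K., and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics*, 38.

Zhang, C., Cinelli, C., Chen, B., and Pearl, J. (2021). Exploiting equality constraints in causal inference. *AISTATS*.

## A Two Results from Matroid Theory

The proof of Theorem 2 uses the following known results.

**Theorem 5** (Edmonds' matroid intersection theorem; Schrijver, 2003, Chapter 41). *Let $(y_d)_{d\in D}$ and $(z_d)_{d\in D}$ be finite families of vectors over a field. The largest size of a subset of $D$ on which both families are linearly independent equals*
$$\min_{J\subseteq D}\ \big(\dim\operatorname{span}\{y_d:d\in J\}+\dim\operatorname{span}\{z_d:d\notin J\}\big).$$
*It can be found in deterministic polynomial time, given a test for linear independence.*

**Theorem 6** (Mixed matrices; Murota, 2000, Section 4.2). *Let $\mathbf M$ be the sum of a real matrix and a matrix whose nonzero entries are distinct indeterminates. Then $\operatorname{rk}\mathbf M$ is the minimum, over all submatrices free of indeterminates, of the rank of the submatrix plus the number of deleted rows and columns. If the constants are rational, $\operatorname{rk}\mathbf M$ can be computed in deterministic polynomial time.*

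## B Proofs

From here on, $E$ is the vector of nonzero errors and $W$ is the vector of the $m$ undeleted signals. Write their tails as $\mathbf T_EE+\mathbf T_WW$, and let $\mathbf\Theta$ be the diagonal matrix of their coefficients. Then
$$W=(\mathbf I-\mathbf\Theta\mathbf T_W)^{-1}\mathbf\Theta\mathbf T_EE. \tag{5}$$
When the coefficients of deleted signals are zero, $\det(\mathbf I-\mathbf B)=\det(\mathbf I-\mathbf B_0)\det(\mathbf I-\mathbf\Theta\mathbf T_W)$.

### B.1 Proof of Lemma 1

For an error $a$, let $P_a(\theta)$ be the vector of its total effects on all atoms. Expanding (5) at $\theta=0$ writes the $p$-th entry as a sum over directed walks from $a$ to $p$. Hence $P_a$ is supported on $\mathrm{De}(a)$, and its $p$-th entry depends only on the coefficients of signals on such walks.

We claim that $P_a(\theta)$ attains every generic vector $\xi$ that is supported on $\mathrm{De}(a)$ and has $\xi_a=1$. Regard each tail as a linear form. Put $\theta_e=\xi_{w_e}/t_e(\xi)$ for $w_e\in\mathrm{De}(a)$, and $\theta_e=0$ otherwise. Then $\xi$ solves the equations $w_e=\theta_et_e$. So $\xi=P_a(\theta)$, provided that the denominators and $\det(\mathbf I-\mathbf\Theta\mathbf T_W)$ are nonzero.

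These are rational functions of $\xi$, so it suffices to find one $\xi$ where all are nonzero. Take $\xi_p=c_p\eta^{d(p)}$, where $d$ is the directed distance from $a$, $c_a=1$, and the other $c_p$ are generic. Every parent of $w_e$ in $\mathrm{De}(a)$ has distance at least $d(w_e)-1$, with equality for at least one parent. Thus $t_e(\xi)$ has order exactly $d(w_e)-1$ in $\eta$. As $\eta\to0$, we get $\theta\to0$, and the determinant tends to 1. This proves the claim.

*Part 1.* Let $\mathbf Q$ be the symmetric matrix of $q$. The free entries of $\mathbf\Phi$ vary over an open set. So $\mathbb E\,q\equiv0$ holds exactly when
$$P_a^\top\mathbf QP_{a'}\equiv0\quad\text{for all errors }a,a'\text{ that are equal or spouses.} \tag{6}$$
Every atom descends from an error. Hence the connected pairs are those in $\mathrm{De}(a)\times\mathrm{De}(a')$ for such $a,a'$, and $q\approx0$ implies (6).

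Conversely, assume (6). For $a=a'$, the claim and homogeneity show that $\mathbf Q$ vanishes on $\mathrm{De}(a)\times\mathrm{De}(a)$. For spouses $a,a'$, the only remaining terms of (6) are then those in $A\times A'$, where $A=\mathrm{De}(a)\setminus\mathrm{De}(a')$ and $A'=\mathrm{De}(a')\setminus\mathrm{De}(a)$.

A walk from $a$ that ends in $A$ stays in $A$, and likewise for $a'$ and $A'$. So the restrictions of $P_a$ to $A$ and of $P_{a'}$ to $A'$ depend on disjoint sets of coefficients. By the claim, their values span $\mathbb R^A$ and $\mathbb R^{A'}$. Hence $\mathbf Q$ vanishes on $A\times A'$ as well, and $q\approx0$.

*Part 2.* Suppose $cc'\approx0$. Every atom is connected to itself, so the coefficients of the squares show that $c$ and $c'$ have disjoint supports. For $p$ in the first support and $p'$ in the second, the coefficient of $pp'$ is therefore $c_pc'_{p'}\neq0$. So $p$ and $p'$ are not connected. The converse is immediate. ∎

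### B.2 Proof of Theorem 2

Let $\rho$ be the generic rank.

*Proof that $\rho\le\tau$.* Take $L,R,S,S'$ as in Definition 2. For small $\theta$, the equations $w_e=\theta_et_e$ with $w_e\in S$ can be solved for these signals in terms of $L$ and the errors in $S$. As random variables, $Y=Y_1+Y_2$, where $Y_1$ is linear in $L$ and $Y_2$ is linear in the errors in $S$. Likewise $Z=Z_1+Z_2$, using $R$ and $S'$. Since $\mathbf\Sigma[Y_2,Z_2]=0$,
$$\mathbf\Sigma[Y,Z]=\mathbf\Sigma[Y_1,Z]+\mathbf\Sigma[Y_2,Z_1].$$
This has rank at most $|L|+|R|$ on an open set of parameters, and hence generically.

*Proof that $\tau\le\rho$.* Write $Y=\mathbf P_YE$ and $Z=\mathbf P_ZE$, with entries in the field $\mathbb R(\theta)$. Let $D$ consist of the unit vectors $1_a$ for all errors and the vectors $1_a+1_{a'}$ for all pairs of spouses. A linear change of parameters gives $\mathbf\Phi=\sum_{d\in D}\psi_d\,dd^\top$ with free $\psi_d$. Thus
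$$\mathbf\Sigma[Y,Z]=\sum_{d\in D}\psi_d\,(\mathbf P_Yd)(\mathbf P_Zd)^\top .$$
In the Cauchy–Binet expansion of a minor, distinct subsets of $D$ contribute distinct monomials in $\psi$. So $\rho$ is the largest size of a subset on which both $(\mathbf P_Yd)$ and $(\mathbf P_Zd)$ are independent.

By Theorem 5, there are subspaces $U,U'$ with $\dim U+\dim U'=\rho$ such that every $d\in D$ has $\mathbf P_Yd\in U$ or $\mathbf P_Zd\in U'$. Define
$$J=\{a:\mathbf P_Y1_a\in U\},\qquad J'=\{a:\mathbf P_Z1_a\in U'\}.$$
Every error lies in $J\cup J'$. For spouses $a,a'$, two of the vectors $1_a$, $1_{a'}$, $1_a+1_{a'}$ satisfy the same alternative, so $a$ and $a'$ both lie in $J$ or both lie in $J'$. Hence no error outside $J$ is equal to, or a spouse of, an error outside $J'$.

Now write $Y=\mathbf Y_EE+\mathbf Y_WW$ as composites. For a constant matrix $\mathbf C$, put
$$\mathbf M(\mathbf C)=\begin{pmatrix}\mathbf Y_E\mathbf C&\mathbf Y_W\\ \mathbf T_E\mathbf C&\mathbf T_W-\mathbf\Theta^{-1}\end{pmatrix}.$$
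This is a mixed matrix in the indeterminates $-1/\theta_e$. Taking a Schur complement and using (5) gives
$$\operatorname{rk}\mathbf M(\mathbf C)=m+\operatorname{rk}(\mathbf P_Y\mathbf C). \tag{7}$$

Let $\mathbf C$ select the errors in $J$, and take a minimizing submatrix in Theorem 6. Restoring a deleted row or column never increases the value being minimized. So we may assume that, for each signal, exactly one of its row and its column is deleted, and that nothing else is deleted. There are then $m$ deletions. By (7), the submatrix has rank $\operatorname{rk}(\mathbf P_Y\mathbf C)\le\dim U$.

Let $S$ consist of the errors outside $J$ and the signals whose columns were deleted. The rows of the submatrix are the composites in $Y\cup t(S)$ with their weights on $S$ removed. A basis $L$ of these rows therefore satisfies $Y\cup t(S)\subseteq\operatorname{span}(L\cup S)$ and $|L|\le\dim U$. The same construction for $Z$ and $J'$ gives $S'$ and $R$ with $|R|\le\dim U'$. Hence $\tau\le\rho$.

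*Computation.* By (7) and Theorem 6, linear independence of any subfamily of $(\mathbf P_Yd)$ or $(\mathbf P_Zd)$ can be tested in polynomial time. Theorem 5 then yields $\rho$. ∎

### B.3 Proof of Lemma 2

In a standard model, the support of a latent variable consists of the atoms of its own equation. The support of an observed variable consists of the atoms of its own equation and of the latent variable it scales, if any. So distinct observed variables have disjoint supports, and so do $l$ and $\delta_l=l^s-l$.

By the trek rule and Lemma 1, the conditions defining $Z^*$ say the following: $o$ is not connected to $\epsilon$, and for each relevant $l$ it is not connected to $l$ or not connected to $\delta_l$. If $o\in Z^*$, then $\operatorname{Cov}(o,l)$ is identically $0$ or identically $\operatorname{Cov}(o,l^s)$. Hence $\operatorname{span}Z^*\subseteq\mathcal Z$.

Every element of $\mathcal Z$ satisfies the hypothesis of the last assertion. It therefore remains to show that any $z=\sum_oc_o\,o$ satisfying that hypothesis lies in $\operatorname{span}Z^*$. Since the supports are disjoint, no $o$ with $c_o\ne0$ is connected to $\epsilon$.

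Let $\mathcal L$ be the set of latent variables among $x_i$ and its parents. The residual $r(b)$ is an observed composite plus $\sum_{l\in\mathcal L}a_l\,l$, with all $a_l\ne0$. By Lemma 1, there is a quadratic form $q$ in the observed variables with
$$z\sum_{l\in\mathcal L}a_l\,l\approx q. \tag{8}$$

Fix $l\in\mathcal L$. Compare the terms of (8) with one atom in the support of $o$ and one in the support of $l^s$. If $o=l^s$, or if $o$ scales no member of $\mathcal L$, this gives $c_oa_l\,o\,l\approx\gamma\,o\,l^s$ for some constant $\gamma$. Equivalently,
$$o\,\big((c_oa_l-\gamma)\,l-\gamma\,\delta_l\big)\approx0 .$$
If $c_o\neq0$, the two weights are not both zero. By Lemma 1, $o$ is then not connected to $l$ or not connected to $\delta_l$.

This is impossible for $o=l^s$, so $c_{l^s}=0$ for all $l\in\mathcal L$. The comparison therefore applies to every $o$ with $c_o\ne0$ and every $l\in\mathcal L$. It shows that $o\in Z^*$. ∎

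### B.4 Proof of Theorem 3

Put $s=t_0=\epsilon+w_1+\dots+w_k$, and let $K$ be the set of atoms other than $\epsilon,w_1,\dots,w_k$. By (3), every variable is a linear combination of $s$ and the atoms in $K$. For $e=1,\dots,k$, write $t_e=\kappa_es+t'_e$ with $t'_e$ supported on $K$. The structural equation becomes
$$(1-\beta\cdot\kappa)\,s=\epsilon+\beta\cdot t'. \tag{9}$$

Choose a nonzero polynomial $\pi$ such that $\pi(b)\ne0$ implies the following:

- $1-b\cdot\kappa\ne0$, and $b$ has no zero entry;
- $\det\mathbf\Sigma[O,O]$ does not vanish identically on the slice $\beta=b$;
- a covariance of atoms in $K\cup\{\epsilon\}$ that is not identically zero does not vanish identically on that slice.

This is possible because only finitely many nonzero rational functions are involved.

Fixing $\beta=b$ multiplies $\det(\mathbf I-\mathbf B_0)$ by $1-b\cdot\kappa$. So for $\pi(b)\neq0$, the slice is again a model (1), with atoms $K\cup\{\epsilon\}$. By Lemma 1, the same pairs of these atoms are connected in both models.

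*Step 1: reduction to quadratic forms.* This step is a standard argument for families defined by moments (cf. Hoeffding, 1977). Fix $b$ with $\pi(b)\ne0$. Choose parameters with $\beta=b$ and with $\mathbf V=\mathbf\Sigma[O,O]$ nonsingular, and write $O=\mathbf PE$.

Let $O^*$ have any finitely supported law with mean zero and covariance $\mathbf V$. Let $N$ be independent of $O^*$ and finitely supported, with mean zero and covariance $\mathbf\Phi-\mathbf\Phi\mathbf P^\top\mathbf V^{-1}\mathbf P\mathbf\Phi$. Then $E=\mathbf\Phi\mathbf P^\top\mathbf V^{-1}O^*+N$ has covariance $\mathbf\Phi$ and satisfies $\mathbf PE=O^*$. Hence $\mathbb E\,g(O^*;b)=0$.

Any finite set $A$ lies in the support of such a law: put a small mass on $A$, and match the remaining moments with finitely many further points. If a signed measure on $A$ annihilates all polynomials of degree at most 2, adding a small multiple of it gives another such law. So it annihilates $g(\cdot\,;b)$ too.

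Thus $g(\cdot\,;b)$ agrees on every finite set with a polynomial of degree at most 2. Such polynomials are determined by their values on a suitable fixed finite set, so $g(\cdot\,;b)$ is itself one. Rescaling $\mathbf\Phi$ shows that its constant term is zero, and its linear term has mean zero. Therefore $\mathbb E\,g(O;b)\equiv\mathbb E\,q$, where $q$ is its quadratic part.

*Step 2: parts 1 and 2.* Expand
$$q=\alpha s^2+s\,h+q',$$
where $h$ is linear and $q'$ is quadratic in the atoms of $K$. On the slice $\beta=b$, the mean of $q$ vanishes and $s=(\epsilon+b\cdot t')/(1-b\cdot\kappa)$. Substitute this expression and apply Lemma 1 to the sliced model.

The coefficient of $\epsilon^2$ gives $\alpha=0$. The coefficients of $\epsilon p$ for $p\in K$ then show that $h$ is not connected to $\epsilon$. The remaining terms give
$$(1-b\cdot\kappa)\,q'+(b\cdot t')\,h\approx0. \tag{10}$$
Since $q$ is a quadratic form in the observed variables, the chain rule shows that $\partial q/\partial s=h$ is an observed composite.

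Put $z=h/(1-b\cdot\kappa)$. In the original model, (10) yields
$$\mathbb E\,q\equiv\operatorname{Cov}(h,s)-\operatorname{Cov}(z,b\cdot t')\equiv\operatorname{Cov}\big(z,(1-b\cdot\kappa)s-b\cdot t'\big)\equiv\operatorname{Cov}(z,r(b)).$$
This proves part 1. The left side is linearly estimable, so part 2 follows from Lemma 2.

*Step 3: part 3.* Let $g=g_0-\sum_eb_eg_e$. Applying Step 1 at $k+1$ affinely independent points shows that each $g_e$ is a polynomial of degree at most 2 without constant term. Expand its quadratic part as $q_e=\alpha_es^2+s\,h_e+q'_e$.

The conclusions of Step 2 hold for generic $b$. Hence every $\alpha_e$ is zero, every $h_e$ is an observed composite not connected to $\epsilon$, and for all $b$,
$$(1-b\cdot\kappa)\Big(q'_0-\sum_eb_eq'_e\Big)+(b\cdot t')\Big(h_0-\sum_eb_eh_e\Big)\approx0 .$$
Comparing the terms of degree 0, 1 and 2 in $b$, in that order, gives
$$q'_0\approx0,\qquad q'_e\approx t'_e\,h_0,\qquad(b\cdot t')\sum_eb_e(\kappa_eh_0-h_e)\approx0 .$$

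For generic $b$, the support of each factor in the last relation is the union of the supports of its summands. By Lemma 1, $\kappa_eh_0-h_e$ is connected to none of $t'_1,\dots,t'_k$. It is not connected to $\epsilon$ either, so by (9) it is uncorrelated with $s$. Consequently $\mathbb E\,q_0\equiv\operatorname{Cov}(h_0,t_0)$, and for $e\ge1$,
$$\mathbb E\,q_e\equiv\operatorname{Cov}(h_e,s)+\operatorname{Cov}(h_0,t'_e)\equiv\operatorname{Cov}(h_0,\kappa_es+t'_e)\equiv\operatorname{Cov}(h_0,t_e).$$
So $z=h_0$ lies in $\mathcal Z$ and satisfies (4) for all $b$.

*Step 4: the converse.* For $z\in\mathcal Z$, choose quadratic forms $q_0,\dots,q_k$ in $O$ with $\mathbb E\,q_e\equiv\operatorname{Cov}(z,t_e)$. Then $g=q_0-\sum_eb_eq_e$ satisfies (4). Its mean at $b=\beta$ is $\operatorname{Cov}(z,\epsilon)=0$. ∎

### B.5 Proof of Theorem 4

For $z\in\mathcal Z$, we have $\operatorname{Cov}(z,r(b))=\mathbf\Sigma[z,T](\beta-b)$. Let $\mathcal N$ be the kernel of $\mathbf\Sigma[\mathcal Z,T]$. By Theorem 3, every affine estimating function has mean zero on $\beta+\mathcal N$. The functions obtained from a basis of $\mathcal Z$ have no other common zeros.

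The $e$-th coordinate is constant on $\beta+\mathcal N$ exactly when the $e$-th column of $\mathbf\Sigma[\mathcal Z,T]$ is outside the span of the other columns. By Theorem 2, this is generically equivalent to $\tau(\mathcal Z,T)>\tau(\mathcal Z,T_{-e})$. This proves part 2.

In a standard model, Lemma 2 and Theorem 1 turn this inequality into the condition of part 1, which is therefore sufficient. Suppose that it fails, and take generic parameters, so that $\pi(\beta)\ne0$. Arbitrarily close to $\beta$ there are points $b\in\beta+\mathcal N$ with $b_e\ne\beta_e$ and $\pi(b)\ne0$. By parts 1 and 2 of Theorem 3, every estimating function has mean zero at these points. This proves part 1.

By Lemma 1, an observed composite $z$ lies in $\mathcal Z$ exactly when:

- it has weight zero on every atom connected to $\epsilon$;
- there are quadratic forms $q_0,\dots,q_k$ in $O$ with $q_e\approx z\,t_e$.

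Connectedness is found by graph search. These conditions form a homogeneous linear system of polynomial size in the weights of $z$ and the coefficients of the $q_e$. Gaussian elimination gives a basis of $\mathcal Z$, together with the forms needed in Step 4 above. Theorem 2 then decides the inequality. This proves part 3. ∎

### B.6 Proof of Proposition 1

Given a graph $H$ on $\{1,\dots,n\}$ and an integer $k\le n$, it is NP-complete to decide whether $H$ has two disjoint sets of $k$ vertices with all edges between them (Garey and Johnson, 1979, problem GT24).

Take exogenous latent variables $l_1,\dots,l_k$ with a free covariance matrix, and observed variables
$$o_j=\sum_{e=1}^kj^{\,e-1}l_e+\delta_j\quad(j=1,\dots,n),\qquad x_i=\sum_{e=1}^k\beta_el_e+\epsilon .$$
Let $\delta_j\leftrightarrow\delta_{j'}$ exactly when the distinct vertices $j,j'$ are not adjacent in $H$, and allow no other error covariances. The $o_j$ do not depend on $\beta$, so (2) is equivalent to
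$$\operatorname{Cov}(z,\tilde t_e-l_e)\equiv0\quad\text{for }e=1,\dots,k. \tag{11}$$

Suppose that $H$ has two such sets. Any $k$ rows of the loading matrix are independent, because they form a Vandermonde matrix. From the first set we can therefore form substitutes $\tilde t_e$ that differ from $l_e$ only by errors of that set. The variables of the second set satisfy (11) and identify the equation.

Conversely, suppose that some instruments identify the equation, and keep $k$ of them that do. They are linearly independent, so they involve at least $k$ of the $o_j$. By (11), their covariances with the $\tilde t_e$ equal those with the $l_e$. Each of them therefore has a latent variable in its support.

All latent variables are connected to each other. By (11) and Lemma 1, the composites $\tilde t_e-l_e$ thus contain only errors $\delta_j$. It follows that the $\tilde t_e$ are linearly independent and also involve at least $k$ of the $o_j$.

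Finally, Lemma 1 shows that no $\delta_j$ occurring in an instrument is connected to a $\delta_{j'}$ occurring in a substitute. The two sets of indices are therefore disjoint, and $H$ contains all edges between them. ∎
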